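# Stationary points of smooth pseudoconvex-pseudoconcave functions at the optimal convex-concave rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational principle of Ekeland type is proved for continuously differentiable quasiconvex-quasiconcave functions in reflexive Banach spaces. For a pseudoconvex-pseudoconcave function with $L$-Lipschitz gradient on a product of Hilbert spaces, it leads to a deterministic method that finds an $\varepsilon$-stationary point, also under convex constraints, from $O(1+LR/\varepsilon)$ values and gradients, where $R$ is the initial distance to a saddle point. This order is optimal already for biaffine functions. Under an error bound, the results are applied to the stability and tracking of saddle points depending on a parameter.

*Mathematics Subject Classification:* 49J35, 90C26, 90C47, 90C60.
*Key words and phrases:* Parametric minimax problem. Variational principle. Oracle complexity. Stability of saddle points.

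## 1. Introduction

Let $C,D$ be nonempty closed convex subsets of reflexive Banach spaces $X,Y$, and let $F(x,y)$ be continuously differentiable, quasiconvex in $x$ and quasiconcave in $y$. The *residual* at $z=(x,y)\in C\times D$ is

$$\operatorname{res}(z):=\sup_{x'\in C\setminus\{x\}}\frac{\langle\nabla_xF(z),x-x'\rangle_+}{\|x-x'\|}+\sup_{y'\in D\setminus\{y\}}\frac{\langle\nabla_yF(z),y'-y\rangle_+}{\|y'-y\|},\tag{1}$$

with $\sup\emptyset=0$. Without constraints it equals $\|\nabla_xF\|+\|\nabla_yF\|$. It vanishes at every saddle point. The converse holds if $F$ is *pseudoconvex-pseudoconcave*, i.e. if each function $f=F(\cdot,y)$ or $f=-F(x,\cdot)$ satisfies $\langle\nabla f(v),v'-v\rangle<0$ whenever $f(v')<f(v)$. We call $z$ *$\varepsilon$-stationary* if $\operatorname{res}(z)\le\varepsilon$, and we ask where such points lie and how many evaluations of $F$ and $\nabla F$ are needed to find one.

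The qualitative theory is well developed. Saddle points exist on bounded sets by Sion's theorem [17]. With the convergence of iterative procedures in mind, Tuy [18] studied their stability under compactness conditions on level sets, extending a theorem of Golshtein. These results give no rates.

For convex-concave functions both questions are settled. McLinden [15] gave a saddle point version of Ekeland's principle [9]. In Hilbert spaces, with an $L$-Lipschitz gradient and a saddle point at distance $R$, the complexity has order $LR/\varepsilon$. The lower bound goes back to Nemirovsky [16]. The upper bound was obtained up to a logarithm in [7], exactly by Yoon and Ryu [19], and with constraints in [4].

These upper bounds rest on the monotonicity of $G=(\nabla_xF,-\nabla_yF)$. The order $1/\varepsilon$ survives under negative comonotonicity [14], [4], and the order $1/\varepsilon^2$ is known under the weak Minty condition $\langle G(z),z-z^*\rangle\ge-\kappa\|G(z)\|^2$ with small $\kappa$ [8]. Our class is covered by neither condition. For instance, $\arctan x\cdot\arctan y$ is pseudoconvex-pseudoconcave with the unique stationary point $z^*=0$. At $z=(2s,s)$, $s\to+\infty$, it has $\langle G(z),z\rangle\sim-\pi/(4s)$ and $\|G(z)\|^2=O(s^{-4})$, so no $\kappa$ works. Asymptotic stability of the gradient dynamics is known under strong quasiconvexity assumptions [5]. With no convexity assumption, the constrained problem needs exponentially many evaluations [2].

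Our main result is that smooth pseudoconvex-pseudoconcave functions have the same complexity $LR/\varepsilon$ as convex-concave ones, with no logarithmic loss and no dependence on the dimension. Adding a quadratic term destroys quasiconvexity, so regularization is not available. Instead we restrict the two variables to balls and study the saddle value as a function of the two radii.

Section 2 derives the variational principle from this parametric problem. Section 3 shows how to locate an optimal point of a restricted problem to a given fraction of the radius. Section 4 combines the two ideas to prove the main result, and Section 5 applies it to problems depending on a parameter.

## 2. A Variational Principle

For a convex set $K$ and $a\in K$ write $K(a,r)=\{x\in K\mid\|x-a\|\le r\}$. We use Sion's theorem [17], for the weak topologies, in the following form: *a continuous quasiconvex-quasiconcave function has a saddle point on every product of nonempty bounded closed convex subsets of reflexive Banach spaces.* Thus for $c=(a,b)\in C\times D$ we may define

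$$\sigma_c(r_1,r_2):=\min_{x\in C(a,r_1)}\ \max_{y\in D(b,r_2)}F(x,y)=\max_{y\in D(b,r_2)}\ \min_{x\in C(a,r_1)}F(x,y).\tag{2}$$

This function is nonincreasing in $r_1$ and nondecreasing in $r_2$. The length $\Delta(c,\rho)$ of the interval

$$I(c,\rho):=[\sigma_c(\rho,0),\ \sigma_c(0,\rho)]$$

is the duality gap at $c$ with respect to deviations of size at most $\rho$.

**Theorem 1.** *Let $X,Y$ be reflexive Banach spaces, and let $F$ be continuously differentiable near $C\times D$ and quasiconvex-quasiconcave on $C\times D$. For every $c=(a,b)\in C\times D$ and $\rho>0$ there exists $z=(x,y)\in C\times D$ such that*

$$\|x-a\|+\|y-b\|\le\rho,\qquad F(z)\in I(c,\rho),\qquad\operatorname{res}(z)\le\Delta(c,\rho)/\rho.\tag{3}$$

*Proof.* Let $(\bar x,\bar y)$ be a saddle point on $C(a,\rho/2)\times D(b,\rho/2)$. Its value $v$ lies in $I(c,\rho)$. If $v$ lies in the lower half of this interval, set $c'=(\bar x,b)$. Then $\sigma_{c'}(0,\rho/2)=v$, and $\sigma_{c'}(\rho/2,0)\ge\sigma_c(\rho,0)$ because $C(\bar x,\rho/2)\subset C(a,\rho)$. Otherwise set $c'=(a,\bar y)$ and argue symmetrically. In either case one component of $c$ has moved by at most $\rho/2$, and $I(c',\rho/2)$ is contained in one half of $I(c,\rho)$.

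By iteration we obtain $c_k=(a_k,b_k)$ and $\rho_k=2^{-k}\rho$ with

$$F(c_k)\in I(c_k,\rho_k)\subset I(c,\rho),\qquad\Delta(c_k,\rho_k)/\rho_k\le\Delta(c,\rho)/\rho.$$

The points $c_k$ converge to some $z=(x,y)$ satisfying the first two relations in (3).

Fix $x'\in C\setminus\{x\}$ and $y'\in D\setminus\{y\}$. For large $k$ let $a_k'$ be the point of $[a_k,x']$ at distance $\rho_k$ from $a_k$, and define $b_k'$ likewise. Then $F(a_k,b_k')-F(a_k',b_k)\le\Delta(c_k,\rho_k)$. Dividing by $\rho_k$ and using the continuity of $\nabla F$ at $z$, we get

$$\frac{\langle\nabla_xF(z),x-x'\rangle}{\|x-x'\|}+\frac{\langle\nabla_yF(z),y'-y\rangle}{\|y'-y\|}\le\frac{\Delta(c,\rho)}{\rho}.$$

Either term on the left may be replaced by $0$, by taking $a_k'=a_k$ or $b_k'=b_k$. This proves the last relation in (3). ∎

**Remark 1.** The residual bound is an equality for affine functions on $X\times Y$. If the duality gap $\sup_DF(a,\cdot)-\inf_CF(\cdot,b)$ is finite at a single point, then letting $\rho\to\infty$ gives points $z_k$ with $F(z_k)$ bounded and $\operatorname{res}(z_k)\to0$. For pseudoconvex-pseudoconcave $F$, every norm cluster point of this sequence is a saddle point. So a Palais-Smale condition can then take the place of the compactness conditions in [18] as an existence criterion.

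## 3. The Basic Localization Lemma

From now on $X,Y$ are Hilbert spaces, $\|z\|^2=\|x\|^2+\|y\|^2$, and $P_K$ is the projection onto $K$. We make two assumptions.

(A) *$F:X\times Y\to\mathbb R$ has an $L$-Lipschitz gradient, $L>0$, and is quasiconvex in $x$ and quasiconcave in $y$.*

(B) *An oracle call at $z=(x,y)$ returns $F(z)$, $\nabla F(z)$, a normal to $F(\cdot,y)$ at $x$, and a normal to $-F(x,\cdot)$ at $y$.*

Here a *normal* to $f$ at $v$ is a vector $n$ such that $\langle n,v'-v\rangle<0$ whenever $f(v')<f(v)$. Normals exist by the separation theorem and are the usual information in quasiconvex minimization [11]. For pseudoconvex-pseudoconcave $F$ the gradients of these two functions are normals, so (B) is just the ordinary first order oracle.

We count only oracle calls. The remaining operations involve no evaluation of $F$; they are mainly projections and linear optimization on $C$ or $D$ intersected with balls and half-spaces. All constants in $O(\cdot)$ are absolute.

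The first lemma produces a cut that passes at a definite distance from the current point. Its first case is an extragradient step [12]. The second case deals with nearly flat regions, where that step makes no progress.

**Lemma 1.** *Let $f:X\to\mathbb R$ be quasiconvex with $L$-Lipschitz gradient, $K$ closed and convex, $x\in K$, $s>0$, and $f\ge\tau$ on $K(x,s)$. From gradients and normals at no more than three points one can compute $w$, $\|w\|\le1$, such that*

$$\langle w,x-x'\rangle\ge s/3\qquad\text{for all }x'\in K\text{ with }f(x')<\tau-32Ls^2.\tag{4}$$

*Proof.* Let $x'$ denote any point as in (4), and put $p=P_K(x-\gamma\nabla f(x))$. If $\gamma=1/(2L)$ gives $\|p-x\|<s$, keep this value of $\gamma$. Otherwise choose, by continuity, $\gamma\in(0,1/(2L)]$ with $\|p-x\|=s$. Set

$$\nu=x-\gamma\nabla f(x)-p,\qquad d=\gamma\nabla f(p)+\nu.$$

Then $f(p)\ge\tau$ and

$$\langle\nu,p-x'\rangle\ge0,\qquad\|d-(x-p)\|\le s/2,\qquad\|d\|\le3s/2.\tag{5}$$

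*Case 1: $\|p-x\|=s$.* Quasiconvexity gives $\langle\nabla f(p),p-x'\rangle\ge0$. Hence $\langle d,x-x'\rangle\ge\langle d,x-p\rangle\ge s^2/2$, and we take $w=2d/(3s)$.

*Case 2: $\|p-x\|<s$.* Now $\nabla f(p)=2L(d-\nu)$. Put $e=\nabla f(x')$. Taylor's inequality gives

$$f(q)\ge\tau-14Ls^2\qquad\text{if }\|q-p\|\le3s,\ \langle\nu,q-p\rangle\le0,\tag{6}$$

$$f(x'+h)<\tau-14Ls^2\qquad\text{if }\|h\|\le6s,\ \langle e,h\rangle\le0.$$

If $n$ is a normal at a point $q$ as in (6), then $\langle n,q-x'\rangle>\langle n,h\rangle$ for all these $h$. The cone $\{h\mid\langle e,h\rangle\le0\}$ has polar $\mathbb R_+e$, so maximizing over $h$ yields

$$\langle n,q-x'\rangle>6s\operatorname{dist}(n,\mathbb R_+e).\tag{7}$$

Let $n_1$ be the normal at $p$. Let $Q$ be the identity if $\langle n_1,\nu\rangle\ge0$, and the projection onto $\{v\mid\langle v,\nu\rangle\ge0\}$ otherwise. The map $Q$ is nonexpansive and positively homogeneous, and $Qv-v\in\mathbb R_+\nu$. By (5) and (7),

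$$\langle Qn,q-x'\rangle>6s\operatorname{dist}(Qn,\mathbb R_+Qe)\tag{8}$$

for every $q$ as in (6), provided that $Q$ is the identity or $\langle\nu,q-p\rangle=0$. If $Qn=0$ at such a point, (8) shows that no $x'$ exists, and we return $w=0$.

Otherwise put $u_1=Qn_1/\|Qn_1\|$. Then $\langle u_1,\nu\rangle\ge0$, with equality unless $Q$ is the identity. So (8) applies both at $p$ and at $q=p-3su_1$. Let $n_2$ be the normal at $q$ and, unless $Qn_2=0$, put $u_2=Qn_2/\|Qn_2\|$.

Write $\delta_i=\operatorname{dist}(u_i,\mathbb R_+Qe)$. For unit vectors $u,v$ and $\lambda\ge0$ one has $\|u-v\|\le\|u-\lambda v\|+|\lambda-1|\le2\|u-\lambda v\|$. Therefore $\|u_1-u_2\|\le2(\delta_1+\delta_2)$, and this is trivially true also when $Qe=0$. Adding the two inequalities (8) after normalization, we find

$$\langle u_1+u_2,p-x'\rangle\ge6s(\delta_1+\delta_2)+3s\langle u_1,u_2\rangle\ge3s\big(\|u_1-u_2\|+\langle u_1,u_2\rangle\big)\ge3s.$$

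Since $\|p-x\|<s$, the vector $w=(u_1+u_2)/2$ satisfies $\langle w,x-x'\rangle\ge s/2$. ∎

In the next proof, comparison with a fixed level decides which variable is moved. A similar elimination is used to find saddle points of matrices [3]. The outer loop uses successive projections of a fixed point, as in Haugazeau's method [10].

**Lemma 2.** *Assume (A), (B). Let $K\subset C$, $M\subset D$ be nonempty closed convex sets of diameter at most $H$, and $\varphi(x)=\max_{y\in M}F(x,y)$. Given $a\in K$, $0<\rho\le H$, $t\in\mathbb R$ and $\eta>0$, one can with $O(1+LH^2/\eta)$ calls either*

(i) *establish that $\varphi\ge t-\eta$ on $K(a,\rho)$, or*

(ii) *find $a'\in K$ such that $\min_{K(a',\rho/2)}\varphi\le t+\eta$.*

*Proof.* Put $s=\sqrt{\eta/(33L)}$, $s'=\min\{s,\rho/6\}$ and $S=\{x'\in K\mid\varphi(x')<t-\eta\}$.

We first describe a *step* at $(x,y)\in K\times M$. Let $T$ be the affine Taylor polynomial of $F$ at this point, and $(\hat x,\hat y)$ a saddle point of $T$ on $K(x,s')\times M(y,s)$. On this product $|F-T|\le Ls^2$.

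If $T(\hat x,\hat y)\ge t$, then $F(\cdot,\hat y)\ge t-Ls^2$ on $K(x,s')$. Lemma 1 gives $w$ with

$$\langle w,x-x'\rangle\ge s'/3\qquad\forall x'\in S.\tag{9}$$

We call this an $x$-step. Otherwise $F(\hat x,\cdot)\le t+Ls^2$ on $M(y,s)$. Lemma 1, applied to $-F(\hat x,\cdot)$, gives $w$ with

$$\langle w,y-y'\rangle\ge s/3\qquad\text{for all }y'\in M\text{ with }F(\hat x,y')>t+\eta.\tag{10}$$

We call this a $y$-step. A step costs at most four calls.

A *run* at $p\in K$ starts from $x=p$ and any $y\in M$. After an $x$-step, $x$ is replaced by $P_{K(p,\rho/3)}(x-s'w/3)$. After a $y$-step, $y$ is replaced by $P_M(y-sw/3)$. The run ends when the number of $x$-steps exceeds $(\rho/s')^2$ or the number of $y$-steps exceeds $(3H/s)^2$.

Suppose it ends in the second way. If some $y'\in M$ had $F(\hat x,y')>t+\eta$ at every $y$-step, then by (10) each such step would decrease $\|y-y'\|^2$ by at least $s^2/9$, which is impossible. All the points $\hat x$ lie in $K(p,\rho/2)$, so

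$$\max_{y'\in M}\ \min_{x\in K(p,\rho/2)}F(x,y')\le t+\eta.$$

By Sion's theorem, (ii) holds with $a'=p$.

Suppose it ends in the first way, after $N$ $x$-steps with data $x_i,w_i$. By (9), $S$ is contained in the closed convex set

$$E=\Big\{x'\ \Big|\ \sum_i\langle w_i,x_i-x'\rangle\ge Ns'/3\Big\}.$$

For $x'\in K(p,\rho/3)$ we have

$$\|x_{i+1}-x'\|^2\le\|x_i-x'\|^2-\tfrac23s'\langle w_i,x_i-x'\rangle+s'^2/9.$$

If also $x'\in E$, summation gives $Ns'^2\le\rho^2$, a contradiction. Thus $E\cap K(p,\rho/3)=\emptyset$.

Now set $K_0=K$, and for $j=0,\dots,8$ perform a run at $p_j=P_{K_j}(a)$. Stop if it yields (ii). Otherwise put $K_{j+1}=K_j\cap E\supset S$. If $K_{j+1}$ is empty, (i) holds. If not, then

$$\|p_{j+1}-a\|^2\ge\|p_j-a\|^2+\|p_{j+1}-p_j\|^2>\|p_j-a\|^2+\rho^2/9.$$

After nine runs $\operatorname{dist}(a,K_9)>\rho$, so (i) holds. Each run has $O(1+LH^2/\eta)$ steps. ∎

**Lemma 3.** *In the setting of Lemma 2, suppose $\min_{K(a,\rho)}\varphi\le t$. For any integer $N\ge1$ one can with $O(N(1+LH^2/\eta))$ calls find $a'\in K$ such that*

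$$\min_{K(a',2^{-N}\rho)}\varphi\le t+3N\eta.$$

*Proof.* Apply Lemma 2 at the level $t+2\eta$. Outcome (i) is excluded, so the radius is halved and the bound rises by $3\eta$. Repeat $N$ times. ∎

Applied to $-F$ with the variables interchanged, Lemmas 2 and 3 give the corresponding statements for $y$.

## 4. Complexity of the Stationary Point

We now carry out the construction of Theorem 1 approximately. At the $k$-th scale the optimal points are located only to a fraction of order $2^{-k}$ of the radius. This takes $O(k+1)$ applications of Lemma 2, each costing about $2^{-k}LR/\varepsilon$ calls up to a power of $k+1$, so the total has no logarithmic factor. Shrinking scales serve a similar purpose in recursive regularization for convex minimization [1], [13].

**Theorem 2.** *Assume (A), (B). Let $z_0\in C\times D$, $R>0$, $0<\varepsilon\le LR$, and*

$$\sigma^+=\sigma_{z_0}(R,2R),\qquad\sigma^-=\sigma_{z_0}(2R,R).$$

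*Given $z_0,L,R,\varepsilon$, a deterministic method finds with $O(LR/\varepsilon)$ calls a point $z\in C\times D$ such that*

$$\operatorname{res}(z)\le\varepsilon+2(\sigma^+-\sigma^-)/R,\qquad\sigma^--\varepsilon R\le F(z)\le\sigma^++\varepsilon R.\tag{11}$$

*In particular, if $F$ has a saddle point $z^*$ on $C\times D$ with $\|z^*-z_0\|\le R$, then $\operatorname{res}(z)\le\varepsilon$ and $|F(z)-F(z^*)|\le\varepsilon R$.*

*Proof.* The last assertion follows from (11), since in that case $\sigma^+=\sigma^-=F(z^*)$.

Put $\theta=\varepsilon R/32$. Define inner radii $r_k$ and outer radii $\rho_k$ by

$$r_0=R,\quad\rho_0=2R,\qquad\ell_k=\rho_k-r_k,\qquad\rho_{k+1}=\ell_k/2,\qquad r_{k+1}=2^{-k-2}\rho_{k+1}.$$

Since $\prod_{k\ge0}(1-2^{-k-2})\ge1/2$, we have

$$2^{-k-1}R\le\ell_k\le2^{-k}R,\qquad\rho_k\le2\ell_k,\qquad2^{-k-5}\rho_k\le r_{k+1}.\tag{12}$$

We shall construct centers $c_k\in C\times D$ and numbers $\alpha_k,\beta_k$ with

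$$\alpha_k\le\sigma_{c_k}(\rho_k,r_k)\le\sigma_{c_k}(r_k,\rho_k)\le\beta_k.\tag{13}$$

*Initialization.* Take $c_0=z_0$. Replacing $F$ by its affine Taylor polynomial at $z_0$ encloses $\sigma^+$ in an interval of length $5LR^2$. Given an enclosure of length $\lambda$, apply Lemma 2 to the two sets defining $\sigma^+$, with the ball covering all of $K$, with $t$ the midpoint and $\eta=\lambda/4$. Either outcome reduces the length to $3\lambda/4$, at the cost of $O(LR^2/\lambda)$ calls. Continue until the length is at most $\theta/2$, and treat $\sigma^-$ in the same way. The costs form a geometric series with sum $O(LR/\varepsilon)$. We obtain (13) for $k=0$, with

$$\alpha_0\ge\sigma^--\theta/2,\qquad\beta_0\le\sigma^++\theta/2.\tag{14}$$

*Stage $k$.* This stage is executed as long as $\rho_k>\varepsilon/(12L)$. Write $c_k=(a,b)$ and put

$$m=\frac{r_k+\rho_k}2,\quad t=\frac{\alpha_k+\beta_k}2,\quad N=k+5,\quad\omega_k=\frac{2^{-k}\theta}{(k+1)^2},\quad\eta=\frac{\omega_k}{3N+1}.$$

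Lemma 2, applied on $C(a,m)\times D(b,m)$ with radius $m$, establishes that $\sigma_{c_k}(m,m)\le t+\eta$ or that $\sigma_{c_k}(m,m)\ge t-\eta$.

Consider the first case. Apply Lemma 3 in the variable $x$ on $C(a,m)\times D(b,m)$. By (12), it gives $a'\in C(a,m)$ with

$$\min_{x\in C(a',r_{k+1})}\ \max_{y\in D(b,m)}F(x,y)\le t+\omega_k.$$

Next apply it in the variable $y$ on $C(a,\rho_k)\times D(b,r_k)$, starting from the first inequality in (13). It gives $b'\in D(b,r_k)$ with

$$\max_{y\in D(b',r_{k+1})}\ \min_{x\in C(a,\rho_k)}F(x,y)\ge\alpha_k-\omega_k.$$

As $\rho_{k+1}=m-r_k=\rho_k-m$, we have

$$D(b',\rho_{k+1})\subset D(b,m),\qquad C(a',\rho_{k+1})\subset C(a,\rho_k).$$

Hence (13) holds for $c_{k+1}=(a',b')$, $\alpha_{k+1}=\alpha_k-\omega_k$ and $\beta_{k+1}=t+\omega_k$.

In the second case apply Lemma 3 in $y$ on $C(a,m)\times D(b,m)$, and in $x$ on $C(a,r_k)\times D(b,\rho_k)$. The same argument gives (13) with $\alpha_{k+1}=t-\omega_k$ and $\beta_{k+1}=\beta_k+\omega_k$.

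In both cases the new interval is one half of the old one, enlarged by $\omega_k$ at each end. By (14),

$$2^k(\beta_k-\alpha_k)\le\sigma^+-\sigma^-+\theta+4\theta\sum_{j\ge0}(j+1)^{-2}\le\sigma^+-\sigma^-+8\theta.$$

Together with (12) and $\sum_k\omega_k\le2\theta$, this gives

$$\frac{\beta_k-\alpha_k}{\ell_k}\le\frac{2(\sigma^+-\sigma^-)}R+\frac\varepsilon2,\qquad[\alpha_k,\beta_k]\subset[\sigma^--3\theta,\ \sigma^++3\theta].\tag{15}$$

Stage $k$ uses Lemma 2 exactly $2N+1$ times, with $H=2\rho_k$. An executed stage has $2^{-k}LR/\varepsilon>1/24$, so its cost is $O((k+1)^42^{-k}LR/\varepsilon)$. The sum over all stages is $O(LR/\varepsilon)$.

*Termination.* Let $k$ be the first index with $\rho_k\le\varepsilon/(12L)$, and drop it from the notation. With $c=(a,b)$ define

$$A(\lambda)=\max_{x\in C(a,\lambda)}\langle\nabla_xF(c),a-x\rangle,\qquad B(\lambda)=\max_{y\in D(b,\lambda)}\langle\nabla_yF(c),y-b\rangle.$$

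These functions are concave and nondecreasing for $\lambda\ge0$. The output is $z=(\hat x,\hat y)$, where $\hat x$ and $\hat y$ attain $A(\rho)$ and $B(\rho)$.

Taylor's inequality gives

$$|\sigma_c(\lambda,\lambda')-F(c)+A(\lambda)-B(\lambda')|\le L\rho^2\qquad(0\le\lambda,\lambda'\le\rho).\tag{16}$$

Put $\kappa_A=(A(\rho)-A(r))/\ell$ and $\kappa_B=(B(\rho)-B(r))/\ell$. From (13), (16) and $\rho\le2\ell$,

$$\kappa_A+\kappa_B\le(\beta-\alpha)/\ell+4L\rho.$$

For every $x\in C$ the concavity of $A$ yields

$$\langle\nabla_xF(c),\hat x-x\rangle\le A(\rho+\|x-\hat x\|)-A(\rho)\le\kappa_A\|x-\hat x\|,$$

and similarly for $y$. Replacing $\nabla F(c)$ by $\nabla F(z)$ changes the two partial gradients by vectors whose norms sum to at most $2L\rho$. Consequently

$$\operatorname{res}(z)\le(\beta-\alpha)/\ell+6L\rho\le(\beta-\alpha)/\ell+\varepsilon/2,$$

and (15) gives the first part of (11).

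Finally, $\sigma_c(\rho,\rho)\in[\alpha,\beta]$ by (13) and monotonicity, while $|F(z)-\sigma_c(\rho,\rho)|\le2L\rho^2\le\varepsilon R/72$. The second part of (11) now follows from (15). ∎

The radius $R$ need not be known, and a saddle point need not exist.

**Theorem 3.** *Assume (A), (B). Let $d$ be the distance from $z_0=(x_0,y_0)\in C\times D$ to the set of saddle points of $F$ on $C\times D$, and let $\Delta=\sup_DF(x_0,\cdot)-\inf_CF(\cdot,y_0)$. Suppose one of these numbers is finite. Given only $z_0$, $L$ and $\varepsilon>0$, a deterministic method finds an $\varepsilon$-stationary point with*

$$O\Big(1+\min\Big\{\frac{Ld}{\varepsilon},\ \frac{L\Delta}{\varepsilon^2}\Big\}\Big)\tag{17}$$

*calls.*

*Proof.* For $j=0,1,\dots$ apply Theorem 2 with accuracy $\varepsilon/2$ and $R=2^j\varepsilon/L$. Stop when the output has residual at most $\varepsilon$, which one more call decides. We have $\sigma^+=\sigma^-$ if $R>d$, and $\sigma^+-\sigma^-\le\Delta$ always. By (11) the process stops at the latest when $R>\min\{d,4\Delta/\varepsilon\}$. Summing the geometric series of costs gives (17). ∎

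**Remark 2.** The order $LR/\varepsilon$ is optimal. For every deterministic method using $k$ gradients there is a biaffine function on a Euclidean space, with $L$-Lipschitz gradient and a saddle point within distance $R$, whose gradient at the output has norm at least a constant times $LR/k$ ([16], [19]). For such a function the oracle (B) gives nothing more: gradients serve as normals, and they determine the values up to an additive constant.

**Remark 3.** Lemma 1 involves $f$ only within distance $6s$ of $K$. So Theorem 2 remains valid if (A), (B) hold only on a product of open convex sets containing the closed $\delta$-neighborhoods of $C$ and $D$, with $O((R/\delta)^2\log(2+R/\delta))$ additional calls, a number independent of $\varepsilon$.

Indeed, replace $s$ by $\min\{s,\delta/6\}$ in Lemma 2. When this changes $s$, it adds $O(H^2/\delta^2)$ calls. That happens $O(\log(2+R/\delta))$ times in the initialization, and the additions in the stages sum to $O(R^2/\delta^2)$.

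**Remark 4.** In general a small residual does not imply a small duality gap, and Theorems 2 and 3 make no claim about the gap at the output. It does for ratios $F=f/g$ of smooth functions, with $f\ge0$ convex-concave and $g>0$ concave-convex near a compact $C\times D$. Convexity of $f(\cdot,y)-F(x,y)g(\cdot,y)$ gives

$$F(x,y)-F(x',y)\le\frac{g(x,y)}{g(x',y)}\langle\nabla_xF(x,y),x-x'\rangle,$$

and similarly in $y$. Hence $F$ is pseudoconvex-pseudoconcave, and its gap is bounded by a constant times the residual. By Remark 3, gap $\varepsilon$ is then reached with $O(1/\varepsilon)$ calls, the constant depending on the data. This includes von Neumann's ratio game, for which the Minty condition is known to fail [6].

## 5. An application: stability and tracking of saddle points

Decomposition methods such as those discussed in [18] lead to minimax problems for many nearby values of a parameter $u$. One then needs to know how far the solutions move, and what it costs to follow them.

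Let each function $F(u,\cdot)$, $u\in\Omega$, satisfy (A), (B) with the same $L$. Suppose it has a nonempty set $Z(u)$ of saddle points on $C\times D$, and denote its residual by $\operatorname{res}_u$. Assume the error bound

(E) *There is a known $\mu>0$ such that $\operatorname{res}_u(z)\ge\mu\operatorname{dist}(z,Z(u))$ for all $u\in\Omega$ and $z\in C\times D$.*

The sets $Z(u)$ may be unbounded.

**Theorem 4.** *Under these assumptions, the following hold for every $r>0$.*

(i) *If $z^*\in Z(u)$ and $|F(u',z)-F(u,z)|\le\mu r^2/2$ for all $z\in C\times D$ with $\|z-z^*\|\le r$, then $\operatorname{dist}(z^*,Z(u'))\le2r$.*

(ii) *From a point of $C\times D$ known to be within $R\ge2r$ of $Z(u)$, one can compute a point within $r$ of $Z(u)$ with $O((1+L/\mu)\log(R/r))$ calls.*

(iii) *In the situation of (i), from a point of $C\times D$ within $r$ of $z^*$ one can compute a point within $r$ of $Z(u')$ with $O(1+L/\mu)$ calls.*

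*Proof.* (i) For the function $F(u',\cdot)$ we have $\Delta(z^*,r)\le\mu r^2$. Theorem 1 gives $z$ with $\|z-z^*\|\le r$ and $\operatorname{res}_{u'}(z)\le\mu r$. By (E), $z$ is within $r$ of $Z(u')$.

(ii) By (E), Theorem 3 with $\varepsilon=\mu R/2$ halves the bound on the distance at the cost of $O(1+L/\mu)$ calls. Repeat $\lceil\log_2(R/r)\rceil$ times.

(iii) By (i), the given point is within $3r$ of $Z(u')$. Apply (ii). ∎

For large $L/\mu$ the order in (ii) cannot be improved, even for strongly convex-strongly concave functions [20].
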